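# Beating Greedy for Maximum Coverage with Group Budgets in the Oracle Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cardinality version of maximum coverage with group budgets (MCG) when the sets are accessible only through an unweighted $\alpha$-approximate oracle. Chekuri and Kumar proved that the greedy algorithm has ratio $\alpha+1$ in this model, and stated that the ratio 2 for an exact oracle is optimal. For every fixed $\alpha\ge1$ we give a deterministic polynomial time algorithm that uses the same oracle and has ratio below $\alpha+1-\frac1{16\alpha}$. For an exact oracle its ratio is $1.914$, which also improves on the bound $1.963$ known for greedy in random order. We then show that, as $\alpha\to\infty$, any algorithm that builds its solution from the answers to polynomially many oracle calls has ratio at least $\alpha+e-2-o(1)$. For large $\alpha$ this oracle is therefore strictly weaker than one that accepts element weights.

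## 1 Introduction

Many covering problems involve several resources, each of which can serve one of exponentially many subsets of a ground set. A knapsack can hold any set of items that fits, and a vehicle can visit any set of sites that lies on a short tour. Often we have an algorithm that makes one resource serve as many elements as possible. This paper asks how well several resources can be coordinated when that algorithm is a black box. Chekuri and Kumar [7] formalized the question as follows.

**Maximum Coverage with Group Budgets (MCG):** An instance has a ground set $X$ of $n$ elements, families $G_1,\dots,G_\ell$ of subsets of $X$ called *groups*, and an integer $k\le\ell$. A solution consists of at most $k$ sets, no two from the same group, and its value is the size of their union. We write OPT for the largest value. Larger group budgets reduce to this case by copying groups.

In the *oracle model* the groups are not listed. Given $Y\subseteq X$ and an index $i$, an $\alpha$-approximate oracle returns a set $\mathcal A(Y,i)\in G_i$ with
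$$|\mathcal A(Y,i)\cap Y|\ \ge\ \frac1\alpha\max_{D\in G_i}|D\cap Y|.$$
An algorithm knows $X,\ell,k$ and $\alpha$, and forms its solution from sets that the oracle has returned. We write approximation ratios as numbers at least 1.

The main theorem of [7] is that greedy has ratio $\alpha+1$. For $\alpha=1$ this is the bound of Fisher, Nemhauser and Wolsey [11], and [7] states without proof that no algorithm in the oracle model does better.

Better ratios are known with stronger access to the sets. For listed groups the ratio $\frac e{e-1}$ is achievable [1], and improving it is NP-hard [10]. If $k=\ell$ and the oracle approximates the maximum *weight* set for arbitrary element weights, then MCG is a separable assignment problem. Calinescu et al. [5] obtain the ratio $1/(1-e^{-1/\alpha})+\epsilon$ in that setting, and Ganz Rozenman et al. [12] give a faster algorithm. Both algorithms need the weights.

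For the oracle of [7], progress has come from online algorithms. Following Korula, Mirrokni and Zadimoghaddam [15], Buchbinder et al. [3] showed that greedy, run on the parts of a partition matroid in random order, obtains $0.5096$ of the optimum in expectation. This gives a randomized ratio of $1.963$ for MCG when $k=\ell$ and the oracle is exact. Bei, Tang and Wu [2] recently reached $0.5119$, a ratio of $1.954$, for closely related matching and welfare problems. A deterministic greedy-type algorithm obtains $0.5008$ for monotone submodular maximization over a matroid [4]. We know of no earlier result that improves on $\alpha+1$ for general $\alpha$.

**An improved ratio for every $\alpha$:** Let $\sigma=\alpha^{-\alpha/(\alpha-1)}$, with $\sigma=1/e$ when $\alpha=1$, and let
$$\rho(\alpha)=\frac1{\alpha+1}\left(1+\frac{\alpha\sigma^2}{2\alpha+1}\right).$$
For fixed $\alpha$ and $\epsilon$, and every $k$, we cover $(\rho(\alpha)-\epsilon)\mathrm{OPT}$ elements in deterministic polynomial time (Theorem 1). In particular $\rho(1)=\frac12+\frac1{6e^2}>0.5225$. So the ratio 2 is not optimal in the oracle model, even among deterministic algorithms.

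Greedy loses when one group covers elements that a later group needed. We prevent some of these losses by reserving elements for the group that is likely to need them. The reservations are guided by a fractional guess at the optimal solution. A run either succeeds or produces an oracle answer that refutes the guess, and the ellipsoid method turns refutations into new guesses.

This use of the ellipsoid method is the round-or-cut technique of Carr et al. [6]. Our analysis splits the gain from an element in a time-dependent way, as Devanur, Jain and Kleinberg [8] do for online matching, and it derandomizes a random order by a pessimistic estimator [17]. The distinction between elements covered before and after their optimal group is processed also appears in [2].

**A limit on the oracle model:** The weighted ratio $1/(1-e^{-1/\alpha})$ equals $\alpha+\frac12+O(1/\alpha)$. We show that with polynomially many calls to the unweighted oracle, even a randomized algorithm has ratio at least $\alpha+e-2-o(1)$ as $\alpha\to\infty$ (Theorem 2). For large $\alpha$ the best ratio thus lies between $\alpha+0.718$ and $\alpha+1-\frac1{16\alpha}$. We do not determine it exactly. We also do not treat the cost version of MCG, for which see [7, 9].

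## 2 Greedy with Reservations for MCG

Throughout, $\beta=1/\alpha$, $\rho=\rho(\alpha)$ and $[\ell]=\{1,\dots,\ell\}$. Since $\rho$ is continuous, we may increase $\alpha$ slightly and assume that it is rational. We also assume $\mathrm{OPT}\ge1$.

### 2.1 Profiles and the Schedule

A *profile* consists of numbers $z_i\in[0,1]$ and $p_{ix}\ge0$, for $i\in[\ell]$ and $x\in X$, such that
$$\sum_i z_i\le k\qquad\text{and}\qquad s_x:=\sum_ip_{ix}\le1\quad\text{for all }x.$$
Its *value* is $\sum_xs_x$. Write $p_i(Y)=\sum_{x\in Y}p_{ix}$. Each oracle call yields a linear inequality in $(z,p)$, namely
$$p_i(Y)\ \le\ \alpha z_i\,|\mathcal A(Y,i)\cap Y|.\tag{1}$$

Some profile of value OPT satisfies all the inequalities (1). To see this, let $z$ indicate the groups used by an optimal solution. Assign each covered element to one chosen set that contains it, and let $p$ indicate this assignment.

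The algorithm uses two functions of the fraction $u\in[0,1]$ of groups that remain to be processed:
$$L(u)=\frac{\min\{1,\sigma^2/u^2\}}{2\alpha+1},\qquad K(u)=\beta\int_0^1t^\beta\bigl(1+L(ut)\bigr)\,dt,$$
with $L(0)=\frac1{2\alpha+1}$. Informally, $K$ is the future worth of a unit of profile mass. The function $L$ is a discount applied when two groups that may need an element both remain.

**Lemma 1.** *The functions $K$ and $L$ have the following properties.*

(a) *$K$ and $L$ are nonincreasing, and $u^2L(u)$ is nondecreasing.*

(b) *$2L(u)\le K(u)\le 2/3$.*

(c) *$L$ is 3-Lipschitz and $K$ is 1-Lipschitz.*

(d) *$(uK(u))'=\beta\,(1-K(u)+L(u))$ for $u>0$.*

(e) *$K(1)-L(1)=\rho$.*

*Proof.* Part (a) is immediate. Since $\beta\int_0^1t^\beta dt=\frac1{\alpha+1}$, we have
$$\frac{1+L(u)}{\alpha+1}\le K(u)\le\frac{1+L(0)}{\alpha+1}=\frac2{2\alpha+1}.$$
Together with $(2\alpha+1)L(u)\le1$, this gives (b).

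The inequalities $\ln\alpha\le\alpha-1\le\alpha\ln\alpha$ give
$$\frac1{e\alpha}\le\sigma\le\frac1e.\tag{2}$$
So the slope of $L$ is at most $\frac{2}{\sigma(2\alpha+1)}<3$ in absolute value, and that of $K$ is at most $\frac{3\beta}{\beta+2}\le1$. This is (c).

Differentiating $u^{1+\beta}K(u)=\beta\int_0^ut^\beta(1+L(t))\,dt$ gives $uK'+(1+\beta)K=\beta(1+L)$, which is (d).

Finally, $\sigma^{1+\beta}=\alpha\sigma^2$ and $\int_\sigma^1t^{\beta-2}dt=\alpha$, both for $\alpha>1$ and for $\alpha=1$. Hence
$$K(1)=\frac1{\alpha+1}+\frac{\sigma^2}{2\alpha+1}\left(\frac\alpha{\alpha+1}+1\right).$$
Subtracting $L(1)=\frac{\sigma^2}{2\alpha+1}$ proves (e). □

Let $K_r=K(r/\ell)$ and $L_r=L(r/\ell)$. For $1\le r\le\ell$ let
$$g_r=\alpha\bigl(rK_r-(r-1)K_{r-1}\bigr).$$
By (d), $g_r$ is the mean of $1-K+L$ on $[\frac{r-1}\ell,\frac r\ell]$. Therefore
$$0\le g_r\le1,\qquad K_r-L_r\le1-g_r+\frac3\ell,\qquad\Bigl(1-\frac2r\Bigr)L_{r-1}\le L_r.\tag{3}$$
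The last inequality is trivial for $r=1$. For $r\ge2$ it follows from $(r-1)^2L_{r-1}\le r^2L_r$ and $r(r-2)\le(r-1)^2$.

### 2.2 The Algorithm

Fix $\delta\in(0,1)$, a target $v$, and a profile of value at least $v$. For an element $x$ with $s_x>0$, let $q_{ix}=p_{ix}/s_x$, and let $q_x(P)=\sum_{i\in P}q_{ix}$ for $P\subseteq[\ell]$. We call $h$ the *owner* of $x$ if $q_{hx}>1/2$.

For each such element we put weights $w_x$ on the unordered pairs of distinct groups.

- If $x$ has no owner, divide a circle of length 1 into half-open arcs of lengths $q_{ix}$. A uniformly random point and its antipode lie in different arcs. Let $w_x(i,j)$ be the probability that these are the arcs $i$ and $j$. Then $\sum_{j\ne i}w_x(i,j)=2q_{ix}$.
- If $x$ has owner $h$ and $q_{hx}<1$, let $w_x(h,j)=q_{jx}/(1-q_{hx})$ for $j\ne h$, and give all other pairs weight 0. If $q_{hx}=1$, all weights are 0.

Let $Q_x(P)\le1$ be the total weight of the pairs contained in $P$.

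The algorithm maintains the set $P$ of pending groups, the set $I$ of groups it has taken, and a set $C$ of covered elements. Each element outside $C$ is either *open* or *reserved* for its owner. Define
$$\varphi_x(r,P)=\begin{cases}s_x\bigl(K_r\,q_x(P)-L_r\,Q_x(P)\bigr)&\text{if $x$ is open,}\\ K_r\,p_{hx}\,\mathbf 1[h\in P]&\text{if $x$ is reserved for $h$.}\end{cases}$$
An element with $s_x=0$ has no owner and has $\varphi_x=0$.

Let $\mu=\delta v/k$ and $\Delta=|I|-\sum_{i\notin P}z_i$. The potential of a state is
$$\Phi=\Bigl(1+\frac4\ell\Bigr)|C|+\sum_{x\notin C}\varphi_x(|P|,P)-\mu\Bigl(\Delta^2+\sum_{i\in P}z_i\Bigr).$$
The last term discourages the algorithm from taking many more than $k$ groups.

> Algorithm **Reserve**$(z,p,v)$
>
> 1. Set $P\leftarrow[\ell]$, $I\leftarrow\emptyset$, $C\leftarrow\emptyset$. All elements are open.
> 2. For $r=\ell,\ell-1,\dots,1$ do:
>    - Reserve every open $x\notin C$ that has an owner $h\in P$ with $K_r(1-q_{hx})\le L_r$.
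>    - For each $i\in P$, let $Y_i$ consist of the elements outside $C$ that are open or reserved for $i$. Set $T_i\leftarrow\mathcal A(Y_i,i)\cap Y_i$.
>    - If $p_i(Y_i)>\alpha z_i|T_i|$ for some $i\in P$, abort and report this violation of (1).
>    - For each $i\in P$ there are two moves. *Skipping* $i$ removes it from $P$. *Taking* $i$ also adds $i$ to $I$ and $T_i$ to $C$. Make the move that results in the largest $\Phi$.
> 3. Keep the $k$ indices $i\in I$ with the largest $T_i$, or all of $I$ if $|I|\le k$. Output the oracle answers that defined these $T_i$.

The set $T_i$ does not change after $i$ leaves $P$. So the sets $T_i$ with $i\in I$ partition $C$.

### 2.3 Analysis

The reservation rule ensures that an element offered to a group has little potential left to lose.

**Lemma 2.** *The reservations of round $r$ do not decrease $\Phi$. After them, every $i\in P$ and $x\in Y_i$ satisfy*
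$$\varphi_x(r-1,P-i)\le1-g_r+\frac4\ell.$$

*Proof.* If $x$ has owner $h$ and $h\in P'$, then $q_x(P')=q_{hx}+(1-q_{hx})Q_x(P')$. Hence
$$K_rq_x(P')-L_rQ_x(P')=K_rq_{hx}+\bigl(K_r(1-q_{hx})-L_r\bigr)Q_x(P').\tag{4}$$
When $x$ becomes reserved, the coefficient of $Q_x$ on the right is at most 0. Reserving removes that term, which proves the first claim.

For the second claim, if $s_x=0$ or $x$ is reserved for $i$, the left side is 0 and we use $g_r\le1$. Otherwise $x$ is open. Put $P'=P-i$. We show that
$$K_rq_x(P')-L_rQ_x(P')\le K_r-L_r.$$
Note that $K_r/2\le K_r-L_r$ by Lemma 1(b). There are three cases.

- If $x$ has no owner, the left side is an average over pairs with weights $w_x$. A pair contributes $0$, $K_r/2$ or $K_r-L_r$ when it has zero, one or two members in $P'$, respectively.
- If its owner is not in $P'$, then $q_x(P')<1/2$, and the left side is below $K_r/2$.
- If its owner is in $P'$, the coefficient of $Q_x$ on the right of (4) is positive, because $x$ was not reserved. Since $Q_x(P')\le1$, the expression is at most $K_r-L_r$.

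As $s_x\le1$, we get $\varphi_x(r,P')\le K_r-L_r$. Replacing $r$ by $r-1$ increases $\varphi_x$ by at most $1/\ell$, by Lemma 1(a,c). The second inequality of (3) completes the proof. □

**Lemma 3.** *After the reservations of round $r$, every $x\notin C$ satisfies*
$$\frac1r\sum_{i\in P}\varphi_x(r-1,P-i)\ \ge\ \varphi_x(r,P)-\frac{\beta g_r}r\sum_{i\in P:\,x\in Y_i}p_{ix}.$$

*Proof.* We may assume $s_x>0$. Delete a uniformly random member of $P$. In expectation this multiplies $q_x(P)$ and $\mathbf 1[h\in P]$ by $1-1/r$, and it multiplies $Q_x(P)$ by $1-2/r$.

By definition, $K_r-(1-1/r)K_{r-1}=\beta g_r/r$. An open element lies in every $Y_i$, and a reserved element lies only in that of its owner. So in both cases the term containing $K$ falls in expectation by exactly the stated amount. The term containing $L$ does not fall, by the last inequality of (3). □

**Lemma 4.** *In a round that does not abort, $\Phi$ does not decrease.*

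*Proof.* By Lemma 2 it suffices to give a random move that does not decrease $\Phi$ in expectation. Choose $i\in P$ uniformly. Take it with probability $z_i$, and skip it otherwise.

Given $i$, the expected increase in $\Delta^2$ is $z_i(1-z_i)$, while $\sum_{j\in P}z_j$ falls by $z_i$. So the last term of $\Phi$ does not decrease in expectation.

For the other terms, first remove $i$ from $P$. By Lemma 3 this costs at most $\frac{\beta g_r}r\sum_{i\in P}p_i(Y_i)$ in expectation. If $i$ is taken, each $x\in T_i$ then contributes $1+4/\ell$ in place of $\varphi_x(r-1,P-i)$. By Lemma 2 this gains at least $g_r$ per element. The expected change is therefore at least
$$\frac{g_r}r\sum_{i\in P}\bigl(z_i|T_i|-\beta p_i(Y_i)\bigr),$$
which is nonnegative because the round did not abort. □

**Lemma 5.** *Suppose that $v=\mathrm{OPT}$ and $\ell\ge4/\delta$. Suppose also that $k\ge1/\delta^2$, or that at most $k$ groups contain a nonempty set. If* **Reserve** *does not abort, its output covers at least $(\rho-3\delta)\mathrm{OPT}$ elements.*

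*Proof.* Initially $\varphi_x\ge\rho s_x$ by Lemma 1(e), so $\Phi\ge\rho v-\mu k=(\rho-\delta)v$. At the end $P$ is empty and every $\varphi_x$ is 0. Lemma 4 gives
$$(1+\delta)|C|\ge(\rho-\delta)v+\mu\Delta^2.$$
Let $M\le v$ be the number of elements that the output covers. If no nonempty $T_i$ is discarded in step 3, then $M\ge|C|$, and so $(1+\delta)M\ge(\rho-\delta)v$.

Otherwise $k\ge1/\delta^2$ and $0<|I|-k\le\Delta$. The $k$ retained sets $T_i$ are disjoint and are covered by a feasible solution. Each discarded set therefore has at most $v/k$ elements. Hence $|C|\le M+\Delta v/k$, and
$$(1+\delta)M\ \ge\ (\rho-\delta)v+\frac vk(\delta\Delta^2-2\Delta)\ \ge\ (\rho-\delta)v-\frac v{\delta k}\ \ge\ (\rho-2\delta)v.$$
In both cases the claim follows from $\delta M\le\delta v$. □

It remains to find a profile on which the algorithm does not abort. We use the following form of the ellipsoid method [13, Chapter 6]. Suppose a rational polyhedron is given by a separation oracle and a bound on the encoding length of each defining inequality. Then a deterministic algorithm finds a point of the polyhedron, or correctly reports that it is empty, in time polynomial in the dimension and that bound. The polyhedron need not be full-dimensional.

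**Theorem 1.** *For all fixed $\alpha\ge1$ and $\epsilon>0$ there is a deterministic polynomial time algorithm for the cardinality version of MCG that, given an $\alpha$-approximate oracle, covers at least $(\rho(\alpha)-\epsilon)\mathrm{OPT}$ elements.*

*Proof.* Take a rational $\delta\in(0,1)$ with $\delta\le\epsilon/4$. If $k<1/\delta^2$, try every choice of $k$ groups and discard the other groups. There are at most $\ell^{1/\delta^2}$ choices, and one of them preserves OPT. Then add groups equal to $\{\emptyset\}$ until $\ell\ge4/\delta$. The conditions of Lemma 5 on $k$ and $\ell$ now hold. We store all oracle answers, so that $\mathcal A$ can be treated as a fixed function.

For $v=1,\dots,n$, let $\mathcal P_v$ be the polytope of profiles of value at least $v$ that satisfy every inequality (1). Run the ellipsoid method on $\mathcal P_v$, and handle each point that it queries or returns as follows.

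- If the point is not a profile of value at least $v$, return a violated constraint.
- Otherwise run **Reserve**. If it aborts, return the violated inequality that it reports.
- If it does not abort, record its output and go on to the next $v$.

Every inequality returned is valid for $\mathcal P_v$ and is violated by the query point. Up to the moment we stop it, the ellipsoid method is therefore interacting with a correct separation oracle, and it runs in polynomial time.

For $v=\mathrm{OPT}$ the polytope is nonempty, so the method cannot report emptiness. Also, **Reserve** cannot abort on a point of $\mathcal P_v$. Hence an output is recorded for this $v$, and by Lemma 5 it covers at least $(\rho-3\delta)\mathrm{OPT}$ elements. We return the best recorded output.

To work with rationals, compute $K_r$ and $L_r$ to additive accuracy $\xi$. The inequalities in Lemmas 2 and 3 then hold up to $O(\alpha\ell\xi)$, so the total loss in $\Phi$ is $O(\alpha n\ell^2\xi)$. An inverse polynomial $\xi$ makes this at most $\delta\le\delta\,\mathrm{OPT}$. The final guarantee is $\rho-4\delta\ge\rho-\epsilon$. □

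When $k=\ell$ there is only one choice of groups, and the running time is polynomial in $1/\epsilon$ as well.

**Corollary 1.** *For every fixed $\alpha\ge1$, a ratio below $\alpha+1-\frac1{16\alpha}$ is achievable in deterministic polynomial time. For $\alpha=1$ the ratio $1.914$ is achievable.*

*Proof.* Let $y=\alpha\sigma^2/(2\alpha+1)$. By (2), we have $(\alpha+1)y>\frac1{2e^2\alpha}$ and $y<\frac1{2e^2}$. Therefore
$$\alpha+1-\frac1\rho=\frac{(\alpha+1)y}{1+y}>\frac1{(2e^2+1)\alpha}>\frac1{16\alpha}.$$
Also $1/\rho(1)<1.9137$. Apply Theorem 1 with a small enough $\epsilon$. □

**Set cover with group budgets:** In this problem all of $X$ must be covered, and the goal is to minimize the largest number of sets used from one group. Iterating greedy with an exact oracle gives the ratio $\log_2n+1$ [7]. The same reduction works with Theorem 1. Guess the optimum $b\le n$, make $b$ copies of each group, and repeatedly solve MCG on the uncovered elements with $k$ equal to the new number of groups. Each repetition uses at most $b$ sets from an original group and leaves at most a $0.4775$ fraction of these elements uncovered. With an exact oracle the ratio is thus at most $0.94\log_2n+1$.

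## 3 A Lower Bound in the Oracle Model

As in other query lower bounds, such as [16], we hide a random optimal solution behind answers that do not depend on it. Our oracle also tries to cover elements that later groups will need. It learns which groups came earlier from the elements missing in a query, and it uses random overlaps to punish a query that does not omit them.

### 3.1 The Instance

Fix $\ell\ge10$ and $\alpha\ge\ell^8$, and let $k=\ell$. Let $N$ tend to infinity, and call $\|Y\|=|Y|/N$ the *size* of $Y$. We suppress the rounding of sizes to multiples of $1/N$, whose effect vanishes in the limit.

The ground set is a disjoint union of sets $X_1,\dots,X_\ell$ of size 1. Each $X_i$ contains disjoint *cells* $R_{ij}$ of size $\ell^{-5}$, one for each $j\ne i$.

We draw a partition $O_1,\dots,O_\ell$ of $X$. Independently, each element of $R_{ij}$ goes to $O_j$ with probability $1/\ell$ and to $O_i$ otherwise. The remaining elements of $X_i$ go to $O_i$. Let $\bar p_i(Y)=\mathbb E\|O_i\cap Y\|$. By symmetry $\bar p_i(X)=1$.

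For each query $(Y,i)$ we define a *decoy* $T(Y,i)\subseteq Y$ of size $\min\{\|Y\|,\tau\}$, where
$$\tau=\beta\max\{\bar p_i(Y),\tfrac12\}+\beta^3.$$
Call the query *wide* if $\bar p_i(Y)\ge1-\ell\beta$. If it is not wide, the decoy is any fixed subset of $Y$ of the required size.

For a wide query, let $\omega_j=\|R_{ij}\setminus Y\|$, and choose $\lambda>0$ with
$$\sum_{j\ne i}(\lambda-\omega_j)^+=\Bigl(1-\frac1\ell\Bigr)\beta.\tag{5}$$
The decoy then has three parts:

1. for each $j\ne i$, a subset of $Y\cap R_{ji}$ of size $(\lambda-\omega_j)^+$;
2. for each $j\ne i$, a uniformly random subset of $Y\cap R_{ij}$ of size $\beta/\ell^2$;
3. further elements of $Y$ that bring the total size to $\tau$.

These sets exist. A wide query misses size at most $\ell^2\beta$ from each cell involved, which leaves at least $\beta$. The first two parts have total size $(1-\ell^{-2})\beta\le\tau\le\|Y\|$.

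The decoys are drawn independently of each other and of the partition. Group $G_i$ consists of $O_i$ and all the decoys $T(Y,i)$, so the optimum has size $\ell$. The oracle returns $T(Y,i)$ whenever this is a legal $\alpha$-approximate answer. Otherwise it returns a best set of $G_i$.

### 3.2 Analysis

Consider an algorithm that makes polynomially many calls. We may assume that it never repeats a query.

**Lemma 6.** *With probability $1-o(1)$, every answer is the decoy, and the following holds. For each wide query $(Y,j)$, each earlier answer $T'$ and each $i\ne j$,*
$$\|T(Y,j)\cap T'\|\ \ge\ \beta\ell^3\,\|T'\cap Y\cap R_{ji}\|-\beta^3.\tag{6}$$

*Proof.* Consider the run in which every query is answered by its decoy. Its queries are independent of the partition. By Hoeffding's inequality [14], each query $(Y,i)$ satisfies $\|O_i\cap Y\|\le\bar p_i(Y)+\beta^3$, except with probability $e^{-\Omega(N)}$.

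When this bound holds, the decoy is legal. This is clear if the decoy is all of $Y$. Otherwise its size $\tau$ exceeds $\beta\|O_i\cap Y\|$. It also exceeds $\beta$ times the size of any other decoy, since that size is at most $2\beta$ and $\tau>\beta/2$.

Now condition on the history before a wide query $(Y,j)$ is answered. The random subset of $Y\cap R_{ji}$ contains each element of that set with probability at least $(\beta/\ell^2)/\ell^{-5}=\beta\ell^3$. By Hoeffding's inequality for sampling without replacement, (6) fails with probability $e^{-\Omega(N)}$.

A union bound covers all these events. When none of them fails, the actual run coincides with the run just analyzed. □

**Lemma 7.** *On the event of Lemma 6, every solution formed from returned sets covers size at most*
$$\ell\beta-\bigl((e-2)\ell-6\bigr)\beta^2.$$

*Proof.* Every answer has size at most $\beta+\beta^3$. Suppose the solution omits a group, or uses an answer to a query that is not wide, or contains two sets whose intersection has size at least $\ell\beta^2-\beta^3$. Then it covers at most $\ell\beta-\ell\beta^2+(\ell+1)\beta^3$, and we are done.

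So assume that none of these occurs. Let $T_i=T(Y_i,i)$ be the set chosen from $G_i$, and let $\lambda_i$ and $\omega_{ij}$ be the numbers in (5) for its query.

Suppose that $(Y_i,i)$ was asked before $(Y_j,j)$. The set $T_i\cap R_{ji}$ has size at least $(\lambda_i-\omega_{ij})^+$, of which at most $\omega_{ji}$ lies outside $Y_j$. Since $\|T_i\cap T_j\|<\ell\beta^2-\beta^3$, inequality (6) gives
$$\omega_{ji}\ge(\lambda_i-\omega_{ij})^+-\frac\beta{\ell^2}.\tag{7}$$
Let $m_{ij}=\min\{\lambda_i,\omega_{ij}\}=\lambda_i-(\lambda_i-\omega_{ij})^+$, which is nonnegative. Then
$$m_{ij}+m_{ji}\ge\min\{\lambda_i,\lambda_j\}-\frac\beta{\ell^2}.\tag{8}$$
Indeed, this is clear if $m_{ji}=\lambda_j$, and it follows from (7) if $m_{ji}=\omega_{ji}$.

Inequality (8) is symmetric in $i$ and $j$, so the order of the queries no longer matters. Renumber the groups so that $\lambda_1\le\dots\le\lambda_\ell$, and let $\Lambda_t=\lambda_1+\dots+\lambda_t$. By (5),
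$$\sum_{j\ne i}m_{ij}=(\ell-1)\lambda_i-\Bigl(1-\frac1\ell\Bigr)\beta.\tag{9}$$
Sum (9) over $i\le t$, and apply (8) to the pairs inside $\{1,\dots,t\}$. With $b=(1-2/\ell)\beta$ this gives
$$(\ell-1)\Lambda_t\ge tb+\sum_{s<t}\Lambda_s.$$
By induction $\Lambda_t\ge b\bigl((\frac\ell{\ell-1})^t-1\bigr)$, so $\Lambda_\ell\ge(e-1)b$. Summing (9) over all $i$ now yields
$$\sum_{i\ne j}\omega_{ij}\ \ge\ \sum_{i\ne j}m_{ij}\ \ge\ \bigl((e-1)(\ell-3)-(\ell-1)\bigr)\beta\ \ge\ \bigl((e-2)\ell-4.2\bigr)\beta.$$
Finally, $\bar p_i(Y_i)\le1-(1-1/\ell)\sum_{j\ne i}\omega_{ij}$. Therefore
$$\sum_i\|T_i\|\le\ell\beta+\ell\beta^3-\bigl((e-2)\ell-5\bigr)\beta^2,$$
and the lemma follows because $\ell\beta<1$. □

**Theorem 2.** *For every $\epsilon>0$ there is an $\alpha_0$ such that the following holds for every $\alpha\ge\alpha_0$. No deterministic or randomized algorithm that makes polynomially many calls to an $\alpha$-approximate oracle, and outputs only sets returned by it, achieves the ratio $\alpha+e-2-\epsilon$ for MCG. This holds even when $k=\ell$ is a constant and the algorithm has unlimited computation time.*

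*Proof.* Choose $\ell\ge10$ with $6/\ell<\epsilon$. Let $\alpha_0=\ell^8$ and $\kappa=e-2-6/\ell$. By Lemmas 6 and 7, the algorithm covers an expected fraction at most $\beta(1-\kappa\beta)+o(1)$ of the optimum. By averaging, the same bound holds for some fixed choice of the partition and the decoys. Since
$$\frac1{\beta(1-\kappa\beta)}\ge\alpha+\kappa>\alpha+e-2-\epsilon,$$
the theorem follows by taking $N$ large. □
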